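\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Differential Privacy of Fractional Frequency Moment Sketches\\ with a Shared Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single $\Fp$ sketch is known to be differentially private without added noise when $p\in(0,1]$.
We determine what remains of this guarantee when $d$ streams are sketched with the same secret matrix, for every $p\in(0,2)$.
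Pure privacy fails already for $d=2$, and we find the exact R\'enyi order at which it breaks for every pair of inputs.
The leakage is instead governed by $\ell_p$ Lewis weights: deleting a key of weight $w$ changes a sketch with $r$ rows by at most $2rw/p$ in total variation, whatever $d$ is.
We determine the worst-case $(\epsilon,\delta)$ curve up to factors depending only on $p$, and show that on every input the one-row bound, summed over the keys, is tight up to a logarithm.
\end{abstract}

\section{Introduction}

Sketches are seldom used one at a time.
Indyk's $\Fp$ sketch~\cite{indyk} maps a frequency vector $x$ to $Px$, where $P$ has independent symmetric $p$-stable entries, and much of its value comes from linearity.
Sketches from different routers can be added.
Sketches from different days can be subtracted to estimate an $\ell_p$ distance.
Sketches of the columns of a table can be used for regression~\cite{sw}.
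All of these uses apply the same $P$ to several vectors, and so does publishing a running sketch more than once.

Wang, Pinelis and Song~\cite{wps} proved that for $p\in(0,1]$ a secret $P$ makes one sketch differentially private (DP).
Each row is $\frac1p\ln\rho$-DP, where the \emph{pure multiplicative sensitivity} $\rho$ is the largest ratio of the moments $F_p=\|x\|_p^p$ on neighboring inputs.
Composition theorems do not extend this to a second sketch, because the second sketch has no fresh randomness.
We therefore ask: \emph{how private are $d$ sketches that share their projection matrix?}

Write the $d$ frequency vectors as the columns of a matrix $A$, with one row for each of $m$ keys.
Let $P$ have $r$ rows and let $w_k$ be the $\ell_p$ Lewis weight of row $k$ of $A$; these weights sum to $d$.
Our answer has four parts, each valid for all $p\in(0,2)$.
\begin{itemize}
\item Deleting key $k$ changes the law of $PA$ by at most $2rw_k/p$ in total variation (Theorem~\ref{thm:tv}).
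\item For a key of weight at most $w\le\frac12$, the worst-case $\delta$ at privacy level $\epsilon\ge0$ is, up to factors depending only on $p$,
\[
\min\Big\{1,\ \frac{rw}{\ln^{p/2}\big(2r+(e^\epsilon-1)/w\big)}\Big\}\qquad\text{(Theorem~\ref{thm:profile})}.
\]
\item For \emph{every} $A$ of rank $d$ and $r=1$, the total variation distances of the $m$ keys sum to at least $c_pd/\ln(em/d)$ and at most $d$ (Theorem~\ref{thm:every}). As a result, sharing $P$ can cost a factor of order $d^{1-p/2}$ over the bound suggested by multiplicative sensitivity, and no more.
\item The R\'enyi divergence of order $\lambda$ is finite for all pairs of full-rank inputs if and only if $(\lambda-1)(d-1)(p+1)<p$. Theorem~\ref{thm:renyi} gives the threshold for each pair.
\end{itemize}
So in the worst case a shared projection protects a key about as well as publishing its row with probability $rw_k$.
This is too weak for most deployments, but it has the same use as sub-sampling.
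Running a private mechanism on the rows of the sketch restores pure DP, with the budget multiplied by about $rw_k$ (Theorem~\ref{thm:amp}).

\paragraph{Problem Formulation.}
Fix $p\in(0,2)$ and put $\alpha=p/2$.
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.
We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

The input is a matrix $A\in\R^{m\times d}$ with rows $a_1,\dots,a_m$, where the $j$-th entry of $a_k$ is the total value of key $k$ in stream $j$.
We discard zero rows and assume that $A$ has rank $d$; otherwise one works in its row space.
The output is the sketch $PA\in\R^{r\times d}$.
As in~\cite{wps}, $P$ is secret and its entries are independent real random variables.
The rows of $PA$ are then independent with a common law $\mu_A$.
We write $A_{-J}$ for $A$ without the rows in $J$, and $A_{-k}$ when $J=\{k\}$.

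\begin{definition}[Privacy of a key]
For probability measures $\mu,\mu'$ and $\epsilon\ge0$, let
\[
H_\epsilon(\mu,\mu')=\sup_E\max\{\mu(E)-e^\epsilon\mu'(E),\ \mu'(E)-e^\epsilon\mu(E)\},
\qquad
\delta_k(A;\epsilon,r)=H_\epsilon\big(\mu_A^{\otimes r},\mu_{A_{-k}}^{\otimes r}\big).
\]
\end{definition}

Thus $\delta_k$ is the least $\delta$ for which the $(\epsilon,\delta)$-DP inequalities hold between the inputs with and without key $k$, and $H_0$ is the total variation distance $\TV$.
In~\cite{wps}, neighbors differ in one key-value pair instead.
We treat that relation after Theorems~\ref{thm:tv} and~\ref{thm:renyi}.

\paragraph{Proof Intuition.}
When $d=1$, the input affects only the scale of $\mu_A$.
When $d\ge2$, a large entry of $P$ throws a sketch row far out along one particular $a_k$, so the directions of individual rows become visible.
There is no longer a bounded density ratio, and we face two questions.
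\begin{itemize}
\item[Q1.] \emph{How well do the other keys hide a given key?}
\item[Q2.] \emph{How can a key be detected in an arbitrary matrix?}
\end{itemize}

For Q1, we write each stable variable as a Gaussian with a random variance.
Given the variances, a sketch row is Gaussian with a random covariance $2M$, and a key is hidden if its leverage score is small.
A bound on the least eigenvalue of $M$ would lose factors that grow with $d$.
We show instead that $\E M^{-1}$ satisfies the equation defining Lewis weights as an inequality, and that this suffices to bound it.

For Q2, we count how many rows of $A$ are needed to approximate a sketch row.
Rescaling the sketch by a power of $em/d$ raises the expected count by order $d$.
By stability, the rescaling can be carried out one key at a time, and each step raises the expected count by at most the leakage of that key.

\section{Related Work}

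The closest work is~\cite{wps}, which treats $d=1$ and $p\le1$ and extends the case $p=1$ of Mir et al.~\cite{mir}.
Cardinality sketches have similar built-in guarantees~\cite{sst,dtt}.
For $p=2$ the matrix question is well understood.
Blocki et al.~\cite{bbds} showed that a Gaussian projection is private when the least singular value of the input is large.
Wei et al.~\cite{wei} expressed its exact privacy curve through leverage scores, which are the Lewis weights for $p=2$.
There, for fixed $\epsilon>0$ and $r$, the parameter $\delta$ is exponentially small in the inverse leverage score.
We know of no earlier analysis for $p<2$ and $d\ge2$.

Other work obtains privacy by adding noise, either to an $\ell_1$ sketch~\cite{dd} or from a fixed stable law~\cite{simsekli,za}.
Conditioning on the Gaussian variance is a standard device, and \cite{simsekli} uses it to bound total variation for rotationally invariant stable noise.
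In our problem the conditional covariance is a random matrix that depends on the data.

Lewis weights originate in~\cite{lewis}.
Cohen and Peng~\cite{cp} developed them as sampling probabilities, and the last step of our Theorem~\ref{thm:inverse} is a one-sided version of their contraction argument.
Hiraba~\cite{hiraba}, Watanabe~\cite{watanabe}, and Pal\"o Forsstr\"om and Steif~\cite{fs} showed that the decay of a multivariate stable law in a direction depends on how many atoms of its spectral measure are needed to reach that direction.
The tail estimate in the proof of Theorem~\ref{thm:renyi} is an instance of their results, and we reprove the version we need.

\section{Privacy of $\Fp$ Sketches with a Shared Projection}

We first collect some facts on stable laws and prove a matrix inequality that links them to Lewis weights.
We then treat $\epsilon=0$, proceed to general $\epsilon$, and finish with amplification.

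\subsection{Revisiting $\Fp$ Sketch}

An entry $X$ of $P$ satisfies $\E e^{itX}=e^{-|t|^p}$, and $\mu_A$ is the law of $Y=\sum_kX_ka_k$ for independent copies $X_k$ of $X$.
We use three standard facts~\cite{st}.
First, $\sum_kc_kX_k$ has the law of $(\sum_k|c_k|^p)^{1/p}X$.
Second, with $\br{x}=1+|x|$, the density $\varphi$ of $X$ satisfies
\begin{equation}\label{eq:density}
c\br{x}^{-1-p}\le\varphi(x)\le C\br{x}^{-1-p}.
\end{equation}
Third, $X$ has the law of $\sqrt{2W}g$, where $g$ is standard normal and $W>0$ is independent of $g$ with $\E e^{-tW}=e^{-t^\alpha}$.
Hence, given independent copies $W_1,\dots,W_m$ of $W$,
\begin{equation}\label{eq:mixture}
Y\sim\mathcal N(0,2M),\qquad M=\sum_kW_ka_ka_k^\top .
\end{equation}

We also need the size-bias identity for $W$. For measurable $\psi\ge0$,
\begin{equation}\label{eq:bias}
\E[W\psi(W)]=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\E[\psi(W+s)]\,s^{-\alpha}\,ds.
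\end{equation}
Indeed, both sides equal $\alpha t^{\alpha-1}e^{-t^\alpha}$ when $\psi(x)=e^{-tx}$, and a measure is determined by its Laplace transform.
Finally, for $y\ge0$,
\begin{equation}\label{eq:trunc}
\tfrac12\E\min\{1,Wy\}\le\E\frac{Wy}{1+Wy}=\int_0^\infty e^{-s}\big(1-e^{-(sy)^\alpha}\big)\,ds\le\Gamma(1+\alpha)y^\alpha\le y^\alpha.
\end{equation}

\subsection{Lewis Weights and the Random Covariance}

\begin{definition}[Lewis weights]
The Lewis matrix of $A$ is the positive definite solution $Q$ of
\begin{equation}\label{eq:lewis}
Q=\sum_k(a_k^\top Q^{-1}a_k)^{\alpha-1}a_ka_k^\top,
\end{equation}
and the Lewis weight of key $k$ is $w_k=(a_k^\top Q^{-1}a_k)^\alpha$.
\end{definition}

The solution exists and is unique~\cite[Corollary 3.4]{cp}.
Multiplying \eqref{eq:lewis} by $Q^{-1}$ and taking traces gives $\sum_kw_k=d$.
When $d=1$, we have $w_k=|a_k|^p/F_p=1-1/\rho$, where $\rho$ is the factor by which deleting key $k$ changes $F_p$.
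The following lemma gives a simple way to make the weights small.

\begin{lemma}\label{lem:pad}
If the rows of $A$ include $N$ copies of each standard basis vector, then $w_k\le|a_k|^p/N$ for all $k$.
\end{lemma}

\begin{proof}[Proof for Lemma~\ref{lem:pad}]
Let $1/t$ be the least eigenvalue of $Q$.
Keeping only the basis vectors in \eqref{eq:lewis} gives $Q\succeq Nt^{\alpha-1}I$.
Thus $t^\alpha\le1/N$, and $w_k\le t^\alpha|a_k|^p$.
\end{proof}

The next theorem is our main tool.
Let $\gamma=\alpha\Gamma(1+\alpha)$.

\begin{theorem}[Expected inverse covariance]\label{thm:inverse}
Let $G$ be positive definite and $\kappa>0$, and suppose that $\sum_k(a_k^\top G^{-1}a_k)^{\alpha-1}a_ka_k^\top\succeq\kappa G$. Then
\[
\E M^{-1}\preceq(\kappa\gamma)^{-1/\alpha}G^{-1}.
\]
In particular, $\E M^{-1}\preceq\gamma^{-1/\alpha}Q^{-1}$.
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:inverse}]
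Put $R=M^{-1}$, $\xi_k=a_k^\top Ra_k$ and $B=\E R$.
The matrix $B$ is finite and positive definite, because $R\preceq(\sum_kW_k^{-1})(A^\top A)^{-1}$ and $\E W^{-1}=\int_0^\infty e^{-t^\alpha}dt<\infty$.

We start from $R=RMR=\sum_kW_k(Ra_k)(Ra_k)^\top$.
By the Sherman--Morrison formula, increasing $W_k$ by $s$ replaces $Ra_k$ with $Ra_k/(1+s\xi_k)$.
Apply \eqref{eq:bias} to $W_k$ in the $k$-th term, and use $\int_0^\infty s^{-\alpha}(1+s)^{-2}ds=\Gamma(1-\alpha)\Gamma(1+\alpha)$.
For every $v\in\R^d$ this gives
\[
v^\top Bv=\gamma\sum_k\E\big[\xi_k^{\alpha-1}(v^\top Ra_k)^2\big].
\]
By Cauchy--Schwarz and the concavity of $x\mapsto x^{1-\alpha}$,
\[
(v^\top Ba_k)^2\le\E\big[\xi_k^{\alpha-1}(v^\top Ra_k)^2\big]\,\E\xi_k^{1-\alpha}
\le\E\big[\xi_k^{\alpha-1}(v^\top Ra_k)^2\big]\,(a_k^\top Ba_k)^{1-\alpha}.
\]
Combining the two displays and replacing $v$ with $B^{-1}v$, we obtain
\[
B^{-1}\succeq\gamma\sum_k(a_k^\top Ba_k)^{\alpha-1}a_ka_k^\top.
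\]
Let $t>0$ be the least number with $B\preceq tG^{-1}$.
Since $\alpha<1$, the right-hand side is at least $\gamma t^{\alpha-1}\kappa G$.
So $B\preceq t^{1-\alpha}(\kappa\gamma)^{-1}G^{-1}$.
Minimality of $t$ gives $t\le t^{1-\alpha}/(\kappa\gamma)$, which is the claim.
\end{proof}

The constant tends to $1$ as $p\to2$.
No dimension-free bound holds for the operator norm of $M^{-1}$, which equals $\max_k1/W_k$ when $A=I$.
The theorem also has a consequence outside privacy.
The Fisher information matrix of a Gaussian mixture is at most its expected inverse covariance~\cite[Corollary 6]{eg}, so that of $\mu_A$ is at most $\frac12\gamma^{-1/\alpha}Q^{-1}$ in every dimension.

\subsection{Privacy of Shared Sketches, $\epsilon=0$}

Let $\tau_k=W_ka_k^\top M^{-1}a_k$ be the leverage score of key $k$ given the variances.
Note that $\sum_k\tau_k=d$.

\begin{theorem}[Lewis weights bound the leakage]\label{thm:tv}
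For every set $J$ of keys,
\[
\TV\big(\mu_A^{\otimes r},\mu_{A_{-J}}^{\otimes r}\big)\le r\sum_{k\in J}\E\tau_k\le\frac{2r}{p}\sum_{k\in J}w_k.
\]
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:tv}]
Total variation is subadditive over products, so let $r=1$.
Condition on all the $W_k$. Put $M'=\sum_{k\notin J}W_ka_ka_k^\top$ and $S=I-M^{-1/2}M'M^{-1/2}$.
Then $0\preceq S\preceq I$ and $\tr S=\sum_{k\in J}\tau_k$.
If $M'$ is invertible, then $M^{-1}\preceq M'^{-1}$, so the density of $\mathcal N(0,2M)$ is at least $\sqrt{\det(I-S)}$ times that of $\mathcal N(0,2M')$.
Their distance is therefore at most $1-\det(I-S)\le\tr S$.
If $M'$ is singular, then $\tr S\ge1$ and the same bound holds.
Averaging proves the first inequality.

For the second, increasing $W_k$ by $s$ replaces $\xi_k=a_k^\top M^{-1}a_k$ with $\xi_k/(1+s\xi_k)$.
Since $\int_0^\infty s^{-\alpha}(1+s)^{-1}ds=\Gamma(1-\alpha)\Gamma(\alpha)$, identity \eqref{eq:bias} and Theorem~\ref{thm:inverse} give
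\[
\E\tau_k=\Gamma(1+\alpha)\E\xi_k^\alpha\le\Gamma(1+\alpha)(\E\xi_k)^\alpha\le\frac{\Gamma(1+\alpha)}{\gamma}w_k=\frac2pw_k.\qedhere
\]
\end{proof}

If $A$ and $A'$ differ in one key-value pair, they agree outside a set $J$ of at most two rows.
The triangle inequality then bounds the distance between their sketches by $\frac{2r}p\sum_{k\in J}(w_k(A)+w_k(A'))$.

\subsection{Privacy of Shared Sketches, $\epsilon\ge0$}

For Gaussian projections, allowing a positive $\epsilon$ reduces $\delta$ dramatically.
For $p<2$ the gain is only logarithmic.
Let $\Delta(\epsilon,r,w)$ be the supremum of $\delta_k(A;\epsilon,r)$ over all matrices $A$, of any size, and all keys with $w_k\le w$.

\begin{theorem}[Worst-case privacy curve]\label{thm:profile}
Let $\epsilon\ge0$, $r\ge1$ and $0<w\le\frac12$, and put $\Lambda=2r+(e^\epsilon-1)/w$. Then
\[
c\min\Big\{1,\frac{rw}{(\ln\Lambda)^{p/2}}\Big\}\le\Delta(\epsilon,r,w)\le C\min\Big\{1,\frac{rw}{(\ln\Lambda)^{p/2}}\Big\}.
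\]
The lower bound holds even if the supremum is restricted to $0/1$ matrices all of whose weights are at most $w$.
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:profile}]
We reduce the upper bound to one dimension, prove two estimates there, and then give the matching attack.

\emph{Reduction.}
Since $a_ka_k^\top\preceq(a_k^\top Q^{-1}a_k)Q$, the $k$-th term of \eqref{eq:lewis} is at most $w_kQ$.
So $A_{-k}$ has rank $d$, and Theorem~\ref{thm:inverse} applies to it with $G=Q$ and $\kappa=\frac12$.
With $M'=\sum_{i\ne k}W_ia_ia_i^\top$ and $\xi=a_k^\top M'^{-1}a_k$, we get
\begin{equation}\label{eq:xi}
\E\xi\le Cw^{1/\alpha}.
\end{equation}
Given $M'$, multiply the sketch row by $(2M')^{-1/2}$ and rotate the image of $a_k$ onto the first axis.
Under both inputs, the other coordinates are standard normal and independent of the first.
The first has law $\pi_\xi$ under $A$ and $\pi_0$ under $A_{-k}$, where $\pi_y$ is the law of $\sqrt{1+Wy}\,g$.
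Since $H_\epsilon$ is jointly convex,
\[
\delta_k(A;\epsilon,r)\le\E H_\epsilon\big(\pi_{\xi^{(1)}}\otimes\dots\otimes\pi_{\xi^{(r)}},\ \pi_0^{\otimes r}\big),
\]
where $\xi^{(1)},\dots,\xi^{(r)}$ are independent copies of $\xi$.

\emph{First estimate.}
Let $\epsilon>0$.
Condition also on the copy $W^{(i)}$ of $W$ in each factor, and put $x_i=W^{(i)}\xi^{(i)}$.
In either direction, the quantity defining $H_\epsilon$ is at most the probability that the log-likelihood ratio exceeds $\epsilon$.
That ratio is at most $\frac12\sum_ix_ig_i^2$ in one direction, with $g_i$ standard normal, and at most $\frac12\sum_ix_i$ in the other.
Markov's inequality, \eqref{eq:trunc} and \eqref{eq:xi} give
\begin{equation}\label{eq:first}
\delta_k\le\E\min\Big\{1,\sum_i\frac{x_i}{\epsilon}\Big\}\le2r\,\E(\xi/\epsilon)^\alpha\le Crw\,\epsilon^{-\alpha}.
\end{equation}

\emph{Second estimate.}
Fix $y\ge0$ and $T>0$, and let $I_T=\{z:z^2\le T\}$ and $\ell=d\pi_y/d\pi_0$.
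If $n_v$ is the density of $\mathcal N(0,v)$, then
\[
\int_{z^2>T}|\partial_vn_v(z)|\,dz=\frac1{2v}\E\big[|g^2-1|\,\mathbb I(g^2>T/v)\big]\le\frac{\E[(g^2+1)g^2]}{2T}=\frac2T.
\]
Integrating over $v\in[1,1+Wy]$ and using \eqref{eq:trunc}, we get
\[
\int_{z^2>T}|\ell-1|\,d\pi_0\le2\E\min\{1,Wy/T\}\le4(y/T)^\alpha.
\]
To control $\ell$ on $I_T$, put $\tau=Wy/(1+Wy)$, so that $\ell(z)=\E[\sqrt{1-\tau}\,e^{\tau z^2/2}]$.
Then $1-\E\tau\le\ell(z)\le1+e^{z^2/2}\E\tau$, where the upper bound uses convexity of the exponential.
Hence $|\ell-1|\le\eta:=e^{T/2}y^\alpha$ on $I_T$.

Let $\tilde\pi_y$ be the probability measure whose density with respect to $\pi_0$ is $1$ outside $I_T$ and $\ell\,\pi_0(I_T)/\pi_y(I_T)$ on $I_T$.
Write $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$ for the squared Hellinger distance. Then
\begin{equation}\label{eq:tilde}
\TV(\pi_y,\tilde\pi_y)\le4(y/T)^\alpha,\qquad h(\tilde\pi_y,\pi_0)\le4e^{T/2}y^\alpha.
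\end{equation}
The first bound holds because the change on $I_T$ has total mass $|\pi_y(I_T)-\pi_0(I_T)|$, which is at most the change outside $I_T$.
For the second, the new density is within $4\eta$ of $1$ if $\eta\le\frac12$, and otherwise $h\le\sqrt2\le4\eta$.

Put $\bar\epsilon=\min\{\epsilon,1\}$ and $q=\min\{2,1/\alpha\}\in(1,2]$.
For any two measures, $H_{\bar\epsilon}\le\TV\le h$.
If $\epsilon>0$, then also $H_{\bar\epsilon}\le5h^2/\bar\epsilon$, because $f>e^{\bar\epsilon}f'$ implies $f-f'\le\coth(\bar\epsilon/4)(\sqrt f-\sqrt{f'})^2$.
A weighted geometric mean of these bounds gives $H_{\bar\epsilon}\le5h^q\bar\epsilon^{\,1-q}$.
Now let $h$ be the distance between $\bigotimes_i\tilde\pi_{\xi^{(i)}}$ and $\pi_0^{\otimes r}$.
Its square is subadditive over the factors. Since $q\le2$ and $q\alpha\le1$, \eqref{eq:tilde} and \eqref{eq:xi} give
\[
\E h^q\le Ce^Tr\,\E\xi^{q\alpha}\le Ce^Trw^q,\qquad\text{and so}\qquad \E h\le Ce^Tr^{1/q}w.
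\]
Replacing one argument of $H_{\bar\epsilon}$ changes it by at most $e$ times the total variation distance between the old and new arguments, and $H_\epsilon\le H_{\bar\epsilon}$.
With $\theta=1-1/q\le q-1$ and $\Lambda_0=2r+\bar\epsilon/w$, we conclude that
\[
\delta_k\le Crw\Big(T^{-\alpha}+e^T\min\big\{r^{-\theta},(w/\bar\epsilon)^{q-1}\big\}\Big)\le Crw\big(T^{-\alpha}+e^T\Lambda_0^{-\theta}\big).
\]
Here the second entry of the minimum is infinite if $\epsilon=0$.
Choosing $T=\frac\theta2\ln\Lambda_0$ gives $\delta_k\le Crw(\ln\Lambda_0)^{-\alpha}$.
Since $\Lambda\le e^\epsilon\Lambda_0$, we have $\ln\Lambda\le2\max\{\epsilon,\ln\Lambda_0\}$.
Together with \eqref{eq:first} and $\delta_k\le1$, this proves the upper bound.

\emph{The attack.}
Let each of the $d$ streams contain $N=\lceil d^\alpha/w\rceil$ keys that occur once and in no other stream.
Add a target key that occurs once in every stream.
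All weights are at most $w$ by Lemma~\ref{lem:pad}.
In distribution, a sketch row has coordinates $Y_j=N^{1/p}X_j+bX_0$, where $b\in\{0,1\}$ records whether the target is present.
Let $v=\E\sin^2X$ and compute
\[
Z=\frac1{\sqrt{vd}}\sum_{j=1}^d\sin(N^{-1/p}Y_j)
=\frac{\cos(bN^{-1/p}X_0)}{\sqrt{vd}}\sum_{j=1}^d\sin X_j+\frac{\sin(bN^{-1/p}X_0)}{\sqrt{vd}}\sum_{j=1}^d\cos X_j.
\]
Let $d\to\infty$. We have $\sqrt dN^{-1/p}\to w^{1/p}$ and $\E\cos X=1/e$.
By the central limit theorem and the law of large numbers, $Z$ converges in law to $g+b\sigma X_0$, where $\sigma=w^{1/p}/(e\sqrt v)$ and $g$ is independent of $X_0$.

Let $K\ge2$ and $x=\sqrt{2K\ln\Lambda}\ge1$.
The attack reports that the target is present if $|Z|>x$ in some sketch row.
In the limit it does so with probability $U_b=1-(1-u_b)^r$, where $u_b=\PP[|g+b\sigma X|>x]$.
Thus $\Delta\ge U_1-e^\epsilon U_0$.
We have $u_0\le\Lambda^{-K}\le1/(4r)$.
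Moreover, $\PP[|g+s|>x]$ is at least $u_0$ for all $s$ and at least $\frac12$ for $|s|\ge x$.
By \eqref{eq:density}, $u_1-u_0\ge\frac14\PP[\sigma|X|\ge x]\ge cwx^{-p}$.
Writing $L=\min\{1,rw(\ln\Lambda)^{-\alpha}\}$, we obtain
\[
U_1-U_0\ge(1-u_0)^r\big(1-(1-u_1+u_0)^r\big)\ge cK^{-\alpha}L,
\]
with $c$ independent of $K$.
On the other hand $L\ge rw/\Lambda$, so $(e^\epsilon-1)U_0\le w\Lambda\cdot r\Lambda^{-K}\le2^{2-K}L$.
Taking $K$ large in terms of $p$ gives $\Delta\ge cL$.
\end{proof}

\subsection{Privacy Amplification by Sketching}

Theorem~\ref{thm:tv} says that a key affects each sketch row with probability at most $2w_k/p$.
The usual argument for amplification by sub-sampling~\cite{bbg} therefore applies, although the sketch never computes the weights.

\begin{theorem}[Amplification]\label{thm:amp}
Let $\mathcal M$ be a mechanism on $r\times d$ matrices that is $\epsilon_0$-DP under replacement of one row.
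Then the laws of $\mathcal M$ on the sketches of $A$ and $A_{-k}$ satisfy $H_\epsilon=0$ for
\[
\epsilon=r\ln\Big(1+\frac{2w_k}p(e^{\epsilon_0}-1)\Big).
\]
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:amp}]
Let $\mu,\mu'$ be $\mu_A,\mu_{A_{-k}}$ in either order, and change the law of one sketch row at a time.
Fix an event, and let $\psi(y)$ be its probability given that the current row equals $y$.
Then $\sup\psi\le e^{\epsilon_0}\inf\psi$, and Theorem~\ref{thm:tv} gives
\[
\int\psi\,d\mu\le\int\psi\,d\mu'+\frac{2w_k}p(\sup\psi-\inf\psi)\le\Big(1+\frac{2w_k}p(e^{\epsilon_0}-1)\Big)\int\psi\,d\mu'.
\]
Multiplying over the $r$ rows proves the claim.
\end{proof}

The weights depend on the data.
If all rows have norm at most $b$, one can pad the input with $N$ dummy copies of each basis vector, in the spirit of~\cite{bbds}.
By Lemma~\ref{lem:pad}, our guarantees then hold on all such inputs with $w_k\le b^p/N$.
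The padding adds the known quantity $N\|x\|_p^p$ to each moment $\|Ax\|_p^p$.

\section{Leakage on Arbitrary Inputs}

The attack in Theorem~\ref{thm:profile} uses one family of inputs.
We now prove two results that hold for every input.

\subsection{Total Leakage of the Keys}

\begin{theorem}[Every input leaks]\label{thm:every}
For every $A\in\R^{m\times d}$ of rank $d$,
\[
\frac{c\,d}{\ln(em/d)}\le\sum_{k=1}^m\delta_k(A;0,1)\le d.
\]
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:every}]
Write $\delta_k=\delta_k(A;0,1)$.
The upper bound follows from Theorem~\ref{thm:tv} and $\sum_k\tau_k=d$.
For the lower bound, replacing $A$ with $AQ^{-1/2}$ changes no $\delta_k$.
So we may assume that $Q=I$, and then $\sum_k|a_k|^p=d$.
Let $Y=\sum_kX_ka_k$ and define
\[
\Phi(y)=\min\big\{|J|:\ \dist(y,\spn\{a_i:i\in J\})\le\sqrt d\,\big\}\in\{0,\dots,d\}.
\]

\emph{Changing the scale.}
We claim that for every $\sigma>0$,
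\begin{equation}\label{eq:double}
\E\Phi(2^{1/p}\sigma Y)-\E\Phi(\sigma Y)\le\sum_k\delta_k.
\end{equation}
Let $X_1',\dots,X_m'$ be fresh copies of $X$ and put $Z_k=Y+\sum_{i\le k}X_i'a_i$.
Then $Z_0=Y$, and $Z_m$ has the law of $2^{1/p}Y$.
The vectors $\sum_{i\ne k}X_ia_i$ and $\sum_{i\ne k}X_ia_i+X_k'a_k$ have laws $\mu_{A_{-k}}$ and $\mu_A$.
Adding the independent vector $X_ka_k+\sum_{i<k}X_i'a_i$ turns them into $Z_{k-1}$ and $Z_k$.
So the laws of $Z_{k-1}$ and $Z_k$ are within $\delta_k$ in total variation.

Let $\Phi_k(y)=\min_{s\in\R}\Phi(y+sa_k)$.
Since $k$ can be added to any set $J$, the function $\Phi-\Phi_k$ takes values in $\{0,1\}$.
Also $\Phi_k(\sigma Z_k)=\Phi_k(\sigma Z_{k-1})$.
Therefore $\E\Phi(\sigma Z_k)-\E\Phi(\sigma Z_{k-1})\le\delta_k$, and summing proves \eqref{eq:double}.

\emph{Small scales.}
By \eqref{eq:density}, $\PP[|X|>x]\le Cx^{-p}$ and $\E[X^2\mathbb I(|X|\le x)]\le Cx^{2-p}$ for all $x>0$.
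Let $J=\{k:\sigma|X_k||a_k|>1\}$.
By independence and symmetry,
\[
\E|J|\le C\sigma^pd,\qquad\E\Big|\sigma\sum_{k\notin J}X_ka_k\Big|^2\le C\sigma^pd.
\]
So $\Phi(\sigma Y)\le|J|$ except with probability $C\sigma^p$, and $\E\Phi(\sigma Y)\le C\sigma^pd$.
Fix $\sigma_0\le1$, depending only on $p$, with $\E\Phi(\sigma_0Y)\le d/8$.

\emph{Large scales.}
If $\Phi(\sigma Y)\le d/2$, then $\sigma Y$ is within $\sqrt d$ of a subspace $V$ spanned by $\lfloor d/2\rfloor$ linearly independent rows.
There are at most $(em/d)^d$ such subspaces.
By Theorem~\ref{thm:inverse}, with $K=4\gamma^{-1/\alpha}$, we have $\tr M^{-1}\le Kd$ with probability at least $\frac34$.
Condition on such an $M$.

Fix $V$, put $n=\lceil d/2\rceil$, and let the columns of $U\in\R^{d\times n}$ be an orthonormal basis of $V^\perp$.
Since $(U^\top MU)^{-1}\preceq U^\top M^{-1}U$, the AM--GM inequality gives $\det(U^\top MU)^{-1}\le(2K)^n$.
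By \eqref{eq:mixture}, the density of $\sigma U^\top Y$ is thus at most $(2K/(4\pi\sigma^2))^{n/2}$.
A ball of radius $\sqrt d$ in $\R^n$ has volume at most $(4\pi e)^{n/2}$, so
\[
\PP\big[\dist(\sigma Y,V)\le\sqrt d\ \big|\ M\big]\le\big(\sqrt{2eK}/\sigma\big)^n.
\]
For $\sigma\ge\sigma_1:=4\sqrt{2eK}(em/d)^2$, the sum over all $V$ is at most $\frac14$.
Hence $\PP[\Phi(\sigma Y)>d/2]\ge\frac12$ and $\E\Phi(\sigma Y)\ge d/4$.

At most $C\ln(em/d)$ multiplications by $2^{1/p}$ take $\sigma_0$ past $\sigma_1$.
Summing \eqref{eq:double} over these steps gives $d/8\le C\ln(em/d)\sum_k\delta_k$.
\end{proof}

We can now compare Lewis weights with multiplicative sensitivity.
Let $s_k=\sup_{x\ne0}|a_k^\top x|^p/\|Ax\|_p^p$.
Deleting key $k$ changes $F_p$ of every linear combination of the streams by a factor of at most $1/(1-s_k)$.
For $p\le1$ and small $s_k$, the density bound of~\cite{wps} then shows that any one fixed combination of the entries of a sketch row is $O(s_k)$-DP for that key.
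The whole row can leak much more.

\begin{corollary}[The price of sharing]\label{cor:price}
For every $A$ and $k$, we have $\delta_k(A;0,1)\le\frac2pd^{1-p/2}s_k$.
Conversely, for every $d$ there is a $2d\times d$ matrix of positive integers with $s_k\le Cd^{p/2-1}$ for all $k$ and $\delta_k(A;0,1)\ge c$ for some $k$.
\end{corollary}

\begin{proof}[Proof for Corollary~\ref{cor:price}]
The first claim follows from Theorem~\ref{thm:tv} and the known inequality $w_k\le d^{1-p/2}s_k$ (see~\cite{cd}), whose proof we recall.
Assume $Q=I$ and put $u_i=a_i/|a_i|$, so that $\sum_iw_iu_iu_i^\top=I$.
H\"older's inequality gives $\|Au_k\|_p^p=\sum_iw_i|u_i^\top u_k|^p\le d^{1-p/2}$, while $|a_k^\top u_k|^p=w_k$.

For the second claim, Kashin's theorem~\cite{kashin} gives a $d$-dimensional subspace of $\R^{2d}$ on which $\|z\|_1\ge c\sqrt d\,|z|$.
On this subspace $\|z\|_p\ge cd^{1/p-1/2}|z|$.
This follows from $\|z\|_1\le(2d)^{1-1/p}\|z\|_p$ when $p\ge1$, and from $\|z\|_1\le\|z\|_p^{\theta}|z|^{1-\theta}$ with $\theta=p/(2-p)$ when $p<1$.
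Any $A$ with this column space has $s_k\le Cd^{p/2-1}$, and Theorem~\ref{thm:every} gives a key with $\delta_k\ge c$.

To make the entries positive integers, first perturb $A$ to a rational matrix without zero rows, at the cost of halving Kashin's constant.
Flip the signs of rows so that $Av$ has positive entries for some $v$.
Then change to a rational basis of vectors close to $v$, and clear denominators.
\end{proof}

\subsection{Pure and R\'enyi Differential Privacy}

For $\lambda>1$, let $D_\lambda(\mu'\|\mu)=\frac1{\lambda-1}\ln\int(d\mu'/d\mu)^\lambda d\mu$, and let $D_\infty$ be the logarithm of the essential supremum of $d\mu'/d\mu$.
These divergences are nondecreasing in $\lambda$, additive over products, and do not increase under data processing.
In particular, their finiteness for sketches does not depend on $r$.
In this subsection, constants may depend on the matrices and on $\lambda$.

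\begin{theorem}[Critical R\'enyi order]\label{thm:renyi}
Let $A$ and $A'$ have $d$ columns and rank $d$.
Let $j$ be the least integer such that every row of $A'$ lies in the span of some $j$ rows of $A$.
For $1<\lambda<\infty$,
\[
D_\lambda(\mu_{A'}\|\mu_A)<\infty\quad\Longleftrightarrow\quad(\lambda-1)(j-1)(p+1)<p.
\]
Moreover, $D_\infty(\mu_{A'}\|\mu_A)<\infty$ if and only if $j=1$.
\end{theorem}

\begin{proof}[Proof for Theorem~\ref{thm:renyi}]
Put $\beta=1+p$ and $\theta=\lambda-1$.

\emph{Sufficiency.}
Suppose that $\theta\beta(j-1)<p$.
We begin with a model case. For $n\le j$ and $y\in\R^n$, set $y_0=0$ and
\[
f_0(y)=\prod_{l=1}^n\br{y_l}^{-\beta},\qquad f(y)=\int_\R\prod_{l=0}^n\br{y_l-s}^{-\beta}ds.
\]
If $y_i$ is the closest of $y_0,\dots,y_n$ to $s$, then $|y_l-y_i|\le2|y_l-s|$ for every $l$.
Splitting the integral accordingly gives $f\le C\sum_{i=0}^nf_i$, where $f_i(y)=\prod_{0\le l\le n,\,l\ne i}\br{y_l-y_i}^{-\beta}$.
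For $i\ge1$, the inequality $\br{y_l}\le\br{y_i}\br{y_l-y_i}$ gives $f_i/f_0\le\br{y_i}^{\beta(n-1)}$.
Integrating out the other coordinates,
\[
\int f_i^{1+\theta}f_0^{-\theta}\le C\int_\R\br{s}^{-\beta+\theta\beta(n-1)}ds<\infty.
\]
Hence $\int f^{1+\theta}f_0^{-\theta}<\infty$. If $n=1$, we even have $f\le Cf_0$.

Next let $u$ be a row of $A'$.
After relabeling, $u=\sum_{i\le n}c_ia_i$ with $n\le j$ and all $c_i\ne0$.
Let $\eta>0$ and $Y=\sum_kX_ka_k$.
The randomized map $y\mapsto\sum_{i\le n}c_iy_ia_i+\eta\sum_{i>n}X_ia_i$ sends $(\eta X_i/c_i+X_0)_{i\le n}$ to $\eta Y+X_0u$, and $(\eta X_i/c_i)_{i\le n}$ to $\eta Y$.
By \eqref{eq:density}, the two inputs have densities within constant factors of $f$ and $f_0$.
So the divergence of $\eta Y+X_0u$ from $\eta Y$ is finite.

Let $A'$ have $m'$ rows, and let $A''$ consist of the rows of both $A$ and $A'$.
With $\eta=(m')^{-1/p}$, the law $\mu_A$ is that of a sum of $m'$ independent copies of $\eta Y$.
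Adding an independent stable multiple of the $l$-th row of $A'$ to the $l$-th copy produces $\mu_{A''}$.
Additivity and data processing give $D_\lambda(\mu_{A''}\|\mu_A)<\infty$.

It remains to show that $\mu_{A'}\le C\mu_{A''}$.
Since $A'$ has rank $d$, we can write $Y=A'^\top Z$, where $Z\in\R^{m'}$ is a linear function of $Y$.
Then $\mu_{A''}$ is the law of $A'^\top(X'+Z)$, where $X'$ is a vector of fresh copies of $X$.
The event $\|Z\|_\infty\le1$ has positive probability, and $\varphi(x-z)\ge c\varphi(x)$ for $|z|\le1$ by \eqref{eq:density}.
So the density of $X'+Z$ is at least a constant times that of $X'$, as required.
When $j=1$, every step also applies to $D_\infty$.

\emph{Necessity.}
Suppose that $\theta\beta(j-1)\ge p$, and choose a row $u$ of $A'$ that lies in no span of $j-1$ rows of $A$.
The unit vector $v=u/|u|$ has distance at least some $\zeta>0$ from all these spans.
Let $B_n$ be the unit ball centered at $3nv$; these balls are disjoint.
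The rows of $A'$ other than $u$ contribute a vector of norm at most $\frac12$ with positive probability, so \eqref{eq:density} gives $\mu_{A'}(B_n)\ge cn^{-\beta}$.

We claim that $\mu_A(B_n)\le Cn^{-j\beta}$ for $n>1/\zeta$.
Call $X_k$ large if $|X_k|>\zeta n/\sum_i|a_i|$.
If $Y\in B_n$, then $3nv$ is within $1+\zeta n<3\zeta n$ of the span of the rows with large coefficients.
Hence these rows include $j$ linearly independent ones.
Fix one of the finitely many such $j$-tuples, and condition on the coefficients of the other rows.
The event $Y\in B_n$ confines the $j$ remaining coefficients to a set of bounded diameter.
Where all of them are large, their joint density is at most $Cn^{-j\beta}$. This proves the claim.

By data processing,
\[
e^{\theta D_\lambda(\mu_{A'}\|\mu_A)}\ge\sum_{n>1/\zeta}\frac{\mu_{A'}(B_n)^{1+\theta}}{\mu_A(B_n)^\theta}\ge c\sum_{n>1/\zeta}n^{-1-p+\theta\beta(j-1)}=\infty.
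\]
For $j\ge2$ this applies to all large $\lambda$, so $D_\infty$ is infinite too.
\end{proof}

Since $j\le d$, the divergence is always finite when $(\lambda-1)(d-1)(p+1)<p$.
For $d\ge2$, the value $j=d$ occurs even between inputs that differ in one key-value pair.
To see this, choose positive integer vectors $a,b_1,\dots,b_d$ such that any $d$ of $a,a+e_1,b_1,\dots,b_d$ are linearly independent.
This only requires avoiding the zeros of finitely many nonzero polynomials.
Let $A$ have rows $a,b_1,\dots,b_d$, and obtain $A'$ by replacing $a$ with $a+e_1$.
Scaling up the $b_i$ brings the ratio of the moments of each stream arbitrarily close to $1$ and does not change $j$.
Thus a second use of the projection already rules out $\epsilon$-DP for every finite $\epsilon$, however long the streams are.

\section{Conclusion \& Future Work}

The privacy of $\Fp$ sketches with a shared projection is controlled by the Lewis weights of the keys.
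The pure guarantee for one sketch does not survive reuse.
What survives is a dimension-free bound of order $rw_k$ on $\delta$, which a positive $\epsilon$ improves only logarithmically in the worst case, and which is enough for amplification.

Several questions remain.
We have not determined the optimal dependence on $m/d$ in Theorem~\ref{thm:every}.
The lower bound in Theorem~\ref{thm:profile} lets $d$ grow, so the exact curve for each fixed $d$ is open; Theorem~\ref{thm:renyi} identifies only which moments of the likelihood ratio are finite.
Finally, our results concern publication of the sketches themselves, and publishing only $d$ moment estimates computed from them may be more private.

\end{document}
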